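# From weak to strong solutions in the optimal control of parabolic equations with final state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal control of a semilinear parabolic equation on a connected domain, with bounds on the control and finitely many integral constraints on the final state. We prove that a weak local solution is a strong one under two conditions: for one Lagrange multiplier the Hamiltonian grows quadratically in the control, and the terminal gradients of the active constraints are positively linearly independent. The latter follows from Robinson's condition. No second order sufficient condition, growth of the cost or uniqueness of the multiplier is assumed. The analogous statement for ordinary differential equations is false.

Under Robinson's condition, we deduce a characterization of strong quadratic growth, and we show that weak, $L^1$ and strong local solutions coincide when the Hamiltonian is quadratic. Without qualification, we construct a smooth problem for the heat equation in which this equivalence fails at every constraint level of an interval.

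**Keywords.** Optimal control, parabolic equations, final state constraints, weak and strong solutions, Pontryagin's principle, unique continuation.

**MSC.** 49K20, 49J20, 35B60.

## 1 Introduction

A control is a weak local solution if it is optimal among uniformly close controls. It is a strong local solution if it is optimal among all controls whose states are uniformly close. For semilinear equations, the passage from the first property to the second has been studied through second order sufficient conditions; see [1, 7, 9] for control constraints and [8] for pointwise state constraints.

For finitely many integral constraints on the final state and a quadratic Hamiltonian, Silva [18, Corollary 6.2] proved that quadratic growth in an $L^\infty$ neighborhood is equivalent to quadratic growth in an $L^1$ neighborhood. He assumes either Robinson's condition [17] and the equality of two critical cones, or a stronger qualification that makes the multiplier unique. Bayen and Silva [2] obtained strong quadratic growth from second order conditions. The restriction on the critical cone in [18] can be removed by the higher order polyhedricity of Wachsmuth [20]. These comparisons all pass through the coercivity of a quadratic form, so they do not cover degenerate minima.

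In this article we ask whether weak optimality *by itself* implies strong optimality. For a general Hamiltonian, some strict form of Pontryagin's principle has to be added. Since the multiplier need not be unique, one must also ask which multipliers have to satisfy it. For ordinary differential equations it is not enough that one of them does (Remark 5.5). Accordingly, the second order conditions for strong solutions of those equations are written with Pontryagin multipliers only [3, 4, 16].

Our main result, Theorem 5.3, is that one multiplier is enough in the parabolic case. Suppose that the Hamiltonian associated with some multiplier grows quadratically in the control, and that the terminal gradients of the active constraints are positively linearly independent. Then every weak local solution is strong, and its rate of growth, up to the quadratic one, is preserved. If the control acts on a set of positive measure where the bounds are inactive, a uniformly strict minimum of the Hamiltonian can replace quadratic growth. We do not know whether it can do so in general.

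The proof rests on an alternative. If two multipliers have different adjoint states, unique continuation shows that the growth of the Hamiltonian already implies strong quadratic growth of the cost (Theorem 5.1). If the adjoint state is unique, every feasible control that is close in $L^1$ can be replaced by a feasible control that is close in $L^\infty$ and costs no more (Proposition 5.2).

Under Robinson's condition alone, this yields a characterization of strong quadratic growth in which the maximum is taken over all Lagrange multipliers (Theorem 5.4). For quadratic Hamiltonians it gives the equivalence of the notions of local solution, with no growth assumption (Corollary 6.1). Theorem 6.2 shows that qualification cannot be omitted, even when a multiplier exists and weak quadratic growth holds.

The model for a comparison of topologies without nondegeneracy is the theorem of Brezis and Nirenberg [6] on $C^1$ and $H^1$ minimizers. Their argument adapts readily to quadratic Hamiltonians without state constraints, and we claim no novelty for that case. Splitting a perturbation into its small and large values is classical [1, 4, 11, 16], as is the use of unique continuation for adjoint states. The binary coding in Theorem 6.2 goes back to Kupka [12]; see [14] for a recent use in sub-Riemannian geometry.

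Section 2 states the problem and the parabolic facts that we need. Sections 3 and 4 contain expansions of the Lagrangian and first order results. The main theorems are proved in Section 5, and Section 6 treats quadratic Hamiltonians.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open and **connected**, with smooth boundary. Set $Q=]0,T[\times\Omega$ and $\Sigma=]0,T[\times\partial\Omega$. The norm of $L^r(Q)$ or $L^r(\Omega)$ is written $\|\cdot\|_r$. The state $y[u]$ solves

$$\partial_ty-\Delta y+\varphi(t,x,y,u)=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{2.1}$$

Given $n=n_E+n_I$, define

$$J(u)=\int_Q\ell(t,x,y[u],u)+\int_\Omega\Phi^0(x,y[u](T)),\qquad G^i(u)=\int_\Omega\Phi^i(x,y[u](T)),\quad 1\le i\le n.$$

Throughout, we make the assumptions of [18].

**(H1)** We have $y_0\in W_0^{2-2/s,s}(\Omega)$ for some $s>(d+2)/2$. For each $R$ there is $c$ such that $\varphi(t,x,y,u)y\ge-c(1+y^2)$ whenever $|u|\le R$.

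**(H2)** The functions $\varphi,\ell,\Phi^0,\dots,\Phi^n$ are measurable, and $C^2$ in $(y,u)$. Together with their derivatives in $(y,u)$ up to order two, they are bounded and Lipschitz in $(y,u)$ on bounded sets, uniformly in $(t,x)$.

Let $a,b\in L^\infty(Q)$ satisfy $\operatorname{ess\,inf}(b-a)>0$, and put

$$\mathcal K_1=\{u\in L^\infty(Q):a\le u\le b\},\qquad \mathcal K_2=\{0\}^{n_E}\times\mathbb R_-^{n_I},\qquad \mathcal K=\mathcal K_1\cap G^{-1}(\mathcal K_2).$$

The problem is

$$\inf J(u)\quad\text{subject to}\quad u\in\mathcal K. \tag{P}$$

The states of controls in $\mathcal K_1$ are continuous on $\overline Q$ and uniformly bounded; see [18, Proposition 2.3] and [13]. On $\mathcal K_1$, all $L^r$ topologies with $r<\infty$ agree. We fix $\bar u\in\mathcal K$ and write $\bar y=y[\bar u]$.

**Definition 2.1.** Let $\gamma:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\gamma(0)=0$. We call $\bar u$ a *weak*, $L^1$ or *strong local solution with growth* $\gamma$ if there is $\delta>0$ such that

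$$J(u)\ge J(\bar u)+\gamma(\|u-\bar u\|_2)$$

for all $u\in\mathcal K$ satisfying, respectively,

$$\|u-\bar u\|_\infty\le\delta,\qquad \|u-\bar u\|_1\le\delta,\qquad \|y[u]-\bar y\|_\infty\le\delta.$$

For $\gamma=0$ we speak of a *local solution*, and for $\gamma(r)=\alpha r^2$ with $\alpha>0$ of *quadratic growth*.

Suppose that $\partial_tz-\Delta z+cz=f$ in $Q$ and $z=0$ on $\Sigma$, with $c\in L^\infty(Q)$. Comparison with the heat kernel and Hölder's inequality give

$$\|z\|_\infty\le C(\|z(0)\|_\infty+\|f\|_s),\qquad \sup_t\|z(t)\|_2\le C(\|z(0)\|_2+\|f\|_{r_0}). \tag{2.2}$$

Here $r_0<2$ is a fixed exponent close to $2$, and $C$ depends on $c$ only through a bound on $\|c\|_\infty$. In particular, the strong notion implies the $L^1$ notion, which implies the weak one.

**Lemma 2.2.** *Let $c\in L^\infty(Q)$. Suppose that $\pi$ solves $-\partial_t\pi-\Delta\pi+c\pi=0$ in $Q$, with $\pi=0$ on $\Sigma$ and $\pi(T)\in L^\infty(\Omega)$. Then either $\pi\equiv0$ or $\pi\ne0$ a.e. in $Q$.*

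*Proof.* Suppose that $\{\pi=0\}$ has positive measure. Let $(t_0,x_0)\in Q$ be a density point of this set for the cylinders $Q_r=]t_0-r^2,t_0+r^2[\times B(x_0,r)$. The local maximum estimate [13] gives

$$\sup_{Q_{r/2}}|\pi|\le C\Big(|Q_r|^{-1}\int_{Q_r}\pi^2\Big)^{1/2}\le o(1)\sup_{Q_r}|\pi|\qquad(r\downarrow0).$$

Hence $\sup_{Q_r}|\pi|=O(r^k)$ for every $k$. By the theorem of Escauriaza and Fernández [10], a solution that vanishes to infinite order at $(t_0,x_0)$ vanishes on the connected slice $\{t_0\}\times\Omega$. Uniqueness and backward uniqueness [15] then give $\pi\equiv0$. $\square$

## 3 Expansions for the Lagrangian associated with (P)

For $\lambda\in\mathbb R^n$, let

$$\mathcal L(u,\lambda)=J(u)+\lambda\cdot G(u),\qquad \Phi[\lambda]=\Phi^0+\sum_{i=1}^n\lambda_i\Phi^i,\qquad H(y,p,u)=\ell(y,u)-p\varphi(y,u).$$

We omit the arguments $(t,x)$. The adjoint state $p_\lambda[u]$ solves

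$$-\partial_tp-\Delta p=H_y(y[u],p,u),\qquad p=0\ \text{ on }\Sigma,\qquad p(T)=\Phi_y[\lambda](\cdot,y[u](T)).$$

It is bounded and affine in $\lambda$, and by [18, Section 3],

$$D_u\mathcal L(u,\lambda)v=\int_QH_u(y[u],p_\lambda[u],u)\,v. \tag{3.1}$$

Thus $J$ and $G$ are Lipschitz on $\mathcal K_1$ for the $L^1$ norm. Write $\bar p_\lambda=p_\lambda[\bar u]$ and $\bar\varphi_u=\varphi_u(\bar y,\bar u)$, and define

$$q_\lambda=H_u(\bar y,\bar p_\lambda,\bar u),\qquad e_\lambda(w)=H(\bar y,\bar p_\lambda,w)-H(\bar y,\bar p_\lambda,\bar u).$$

**Lemma 3.1.** *Let $\lambda$ range over a bounded set. Let $u,w\in\mathcal K_1$ and $\delta y=y[u]-\bar y$.*

(i) *We have*
$$\Big|\mathcal L(u,\lambda)-\mathcal L(\bar u,\lambda)-\int_Qe_\lambda(u)\Big|\le C\big(\|\delta y\|_2^2+\|\delta y(T)\|_2^2+\|\delta y\|_2\|u-\bar u\|_2\big).$$

(ii) *Let $E\subset Q$ be measurable, and let $u^0$ equal $\bar u$ on $E$ and $u$ elsewhere. Then*
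$$\mathcal L(u,\lambda)-\mathcal L(u^0,\lambda)=\int_Ee_\lambda(u)+o(1)|E|.$$

(iii) *For $\tau\in[0,1]$,*
$$\mathcal L(u+\tau(w-u),\lambda)-\mathcal L(u,\lambda)=\tau\big(D_u\mathcal L(\bar u,\lambda)(w-\bar u)+o(1)\big).$$

*The terms $o(1)$ tend to zero as $\|u-\bar u\|_1\to0$, and $\tau\to0$ in (iii), uniformly in $\lambda$, $E$ and $w$.*

*Proof.* Testing the equation of $\delta y$ with $\bar p_\lambda$ gives

$$\begin{aligned}\mathcal L(u,\lambda)-\mathcal L(\bar u,\lambda)={}&\int_Q\big[H(y[u],\bar p_\lambda,u)-H(\bar y,\bar p_\lambda,\bar u)-H_y(\bar y,\bar p_\lambda,\bar u)\delta y\big]\\&+\int_\Omega\big[\Phi[\lambda](y[u](T))-\Phi[\lambda](\bar y(T))-\Phi_y[\lambda](\bar y(T))\delta y(T)\big].\end{aligned}$$

The first integrand is $e_\lambda(u)+O(|\delta y|^2+|\delta y||u-\bar u|)$ and the second is $O(|\delta y(T)|^2)$. This proves (i).

By (2.2), every $u'\in\mathcal K_1$ satisfies

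$$\|y[u']-\bar y\|_\infty+\|p_\lambda[u']-\bar p_\lambda\|_\infty\le C\|u'-\bar u\|_s.$$

The density in (3.1) at $u'$ is therefore $H_u(\bar y,\bar p_\lambda,u')+O(\|u'-\bar u\|_s)$ in $L^\infty$. Integration along the segment from $u^0$ to $u$ gives (ii). The same density tends to $q_\lambda$ in $L^1$ as $u'\to\bar u$ in $L^1$. Integration along the segment in (iii) gives the last assertion. $\square$

Let $z[v]$ solve $\partial_tz-\Delta z+\varphi_y(\bar y,\bar u)z=-\bar\varphi_uv$ with zero initial and boundary data. Set

$$Q_2[\lambda](v)=\int_QH_{(y,u)^2}(\bar y,\bar p_\lambda,\bar u)(z[v],v)^2+\int_\Omega\Phi_{yy}[\lambda](\bar y(T))\,z[v](T)^2.$$

By [18, Proposition 3.5], for $v$ in a bounded subset of $L^\infty(Q)$ and bounded $\lambda$,

$$\mathcal L(\bar u+v,\lambda)=\mathcal L(\bar u,\lambda)+\int_Qq_\lambda v+\tfrac12Q_2[\lambda](v)+O(\|v\|_\infty\|v\|_2^2). \tag{3.2}$$

Moreover, $v\mapsto(z[v],z[v](T))$ is compact from $L^2(Q)$ to $L^2(Q)\times L^2(\Omega)$ [18, Proposition 2.1].

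## 4 First order optimality conditions

Let $N$ be the normal cone to $\mathcal K_2$ at $G(\bar u)$. Its elements have nonnegative components for the active inequalities and zero components for the inactive ones. For $\lambda\in N$ and $u\in\mathcal K$,

$$J(u)-J(\bar u)\ge\mathcal L(u,\lambda)-\mathcal L(\bar u,\lambda). \tag{4.1}$$

The set of Lagrange multipliers is

$$\Lambda=\{\lambda\in N:\ q_\lambda(w-\bar u)\ge0\ \text{ a.e., for all }w\in\mathcal K_1\}.$$

We consider two strict forms of Pontryagin's principle for a multiplier $\lambda$. Both are required for a.a. $(t,x)$ and all $w\in[a(t,x),b(t,x)]$.

**(M1)** For every $\varepsilon>0$ there is $\omega(\varepsilon)>0$ such that $e_\lambda(w)\ge\omega(\varepsilon)$ whenever $|w-\bar u|\ge\varepsilon$.

**(M2)** There is $\alpha>0$ such that $e_\lambda(w)\ge\alpha|w-\bar u|^2$.

Robinson's constraint qualification is

$$0\in\operatorname{int}\{G(\bar u)+DG(\bar u)(\mathcal K_1-\bar u)-\mathcal K_2\}. \tag{RCQ}$$

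It implies the following condition, which involves only the final state:

$$\lambda\in N\ \text{ and }\ \sum_{i=1}^n\lambda_i\Phi^i_y(\cdot,\bar y(T))=0\ \text{ a.e. in }\Omega\quad\Longrightarrow\quad\lambda=0. \tag{TQ}$$

Indeed, such a $\lambda$ satisfies $\lambda\cdot DG(\bar u)=0$, and so has a nonnegative scalar product with every element of the set in (RCQ).

We say that *the adjoint state is unique* if $\Lambda\ne\emptyset$ and $\bar p_\lambda$ is the same for all $\lambda\in\Lambda$. The set $\Lambda$ may still contain many elements.

**Lemma 4.1.** *Suppose that $\Lambda\neq\emptyset$.*

(i) *If $\{a<\bar u<b,\ \bar\varphi_u\ne0\}$ has positive measure, then the adjoint state is unique.*

(ii) *If the adjoint state is unique and (TQ) holds, then (RCQ) holds.*

*Proof.* For $\lambda,\lambda'\in\Lambda$, the difference $\pi=\bar p_\lambda-\bar p_{\lambda'}$ solves the equation of Lemma 2.2, and

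$$q_\lambda-q_{\lambda'}=-\pi\bar\varphi_u. \tag{4.2}$$

Both $q_\lambda$ and $q_{\lambda'}$ vanish where $a<\bar u<b$, so (i) follows from that lemma.

If (RCQ) fails, separation in $\mathbb R^n$ gives $\lambda\in N\setminus\{0\}$ with $\lambda\cdot DG(\bar u)(w-\bar u)\ge0$ for all $w\in\mathcal K_1$. For $\lambda_0\in\Lambda$ we then have $\lambda_0+\lambda\in\Lambda$. Equality of the two adjoint states at time $T$ contradicts (TQ). $\square$

Put $\nu(u)=\operatorname{dist}(G(u),\mathcal K_2)$. The next lemma restores feasibility by a uniformly small correction, for controls that are close to $\bar u$ only in $L^1$.

**Lemma 4.2.** *Assume (RCQ). There are $R,C_0,\delta_0>0$ such that $\Lambda\subset B:=\{\lambda\in N:|\lambda|\le R\}$ and the following holds. For each $u\in\mathcal K_1$ with $\|u-\bar u\|_1\le\delta_0$, there is $\hat u\in\mathcal K$ with*

$$\|\hat u-u\|_\infty\le C_0\nu(u),\qquad J(\hat u)\le\max_{\lambda\in B}\mathcal L(u,\lambda).$$

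*Proof.* Choose a simplex that is contained in the set in (RCQ) and contains a ball $\{|\xi|\le\varrho\}$. Interpolating representations of its vertices, we obtain affine maps $w(\xi)\in\mathcal K_1$ and $k(\xi)\in\mathcal K_2$ with

$$G(\bar u)+DG(\bar u)(w(\xi)-\bar u)-k(\xi)=\xi.$$

For $\lambda\in\Lambda$, this gives $\lambda\cdot\xi\ge-DJ(\bar u)(w(\xi)-\bar u)$. Hence $\Lambda$ is bounded.

If $\nu(u)=0$, take $\hat u=u$. Otherwise let $g$ be the projection of $G(u)$ on $\mathcal K_2$, and set $\tau=2\nu(u)/\varrho$ and $u_\xi=u+\tau(w(\xi)-u)$. Lemma 3.1(iii), applied to differences in $\lambda$, gives

$$G(u_\xi)=g+\tau\big(k(\xi)-G(\bar u)\big)+\tau\Big[\xi+\frac{G(u)-g}{\tau}+r(\xi)\Big],$$

where $r$ is continuous and $|r|\le\varrho/2$ for small $\delta_0$. By Brouwer's theorem, the bracket vanishes for some $|\xi|\le\varrho$. The remaining vector lies in $\mathcal K_2$, because $G^i(\bar u)=0$ for active constraints and the other constraints stay inactive.

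Take $\hat u=u_\xi$. Then $\|\hat u-u\|_\infty\le C_0\nu(u)$, and so $J(\hat u)\le J(u)+R\nu(u)$ for large $R$. The right-hand side equals $\max_B\mathcal L(u,\cdot)$. $\square$

We shall use the minimax theorem [19] in the following form. If a function is affine and continuous in each of two variables ranging over convex sets, one of which is compact, then infimum and supremum commute. For completeness, we include the classical Pontryagin principle for $L^1$ local solutions.

**Lemma 4.3.** *Assume (RCQ). If $\bar u$ is an $L^1$ local solution, then some $\lambda\in\Lambda$ satisfies $e_\lambda\ge0$ on $[a,b]$, a.e. in $Q$. If $\bar u$ has $L^1$ quadratic growth, then some $\lambda\in\Lambda$ satisfies (M2).*

*Proof.* Let $w\in\mathcal K_1$ and $\tau\in]0,1[$. Lyapunov's convexity theorem gives a set $E$ with $|E|=\tau|Q|$ and $\int_Ee_\lambda(w)=\tau\int_Qe_\lambda(w)$ for all $\lambda$. Apply Lemmas 4.2 and 3.1(ii) to the control equal to $w$ on $E$ and to $\bar u$ elsewhere. Letting $\tau\downarrow0$, we get

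$$\max_{\lambda\in B}\int_Qe_\lambda(w)\ge0.$$

By Lyapunov's theorem again, the affine functions $\lambda\mapsto\int_Qe_\lambda(w)$, $w\in\mathcal K_1$, form a convex set. The minimax theorem gives one $\lambda\in B$ with $\int_Qe_\lambda(w)\ge0$ for every $w$. Localization gives the pointwise inequality, which implies $\lambda\in\Lambda$.

For the last assertion, replace $\ell$ by $\ell-\alpha|u-\bar u|^2$. This changes neither $\Lambda$ nor the adjoint states. $\square$

## 5 Weak and strong local solutions

### 5.1 The case of several adjoint states

Together with (M2), nonuniqueness of the adjoint state is a sufficient optimality condition. The following result assumes neither qualification nor weak optimality.

**Theorem 5.1.** *Suppose that $\lambda_0\in\Lambda$ satisfies (M2), and that $\bar p_{\lambda_1}\ne\bar p_{\lambda_0}$ for some $\lambda_1\in\Lambda$. Then $\bar u$ has strong quadratic growth.*

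*Proof.* By Lemma 2.2, $\pi=\bar p_{\lambda_0}-\bar p_{\lambda_1}$ is nonzero a.e. For $a\le\bar u+v\le b$, Taylor's formula gives

$$e_{\lambda_i}(\bar u+v)\ge|q_{\lambda_i}v|-Cv^2,\qquad i=0,1.$$

Let $\lambda=(1-\theta)\lambda_0+\theta\lambda_1\in\Lambda$, so that $e_\lambda=(1-2\theta)e_{\lambda_0}+\theta(e_{\lambda_0}+e_{\lambda_1})$. For a fixed small $\theta>0$, (M2) and (4.2) give $c>0$ such that

$$e_\lambda(\bar u+v)\ge c\big(v^2+|\pi\bar\varphi_uv|\big). \tag{5.1}$$

Suppose that strong quadratic growth fails. Then there are $u_k=\bar u+v_k\in\mathcal K$ such that, with $\tau_k=\|v_k\|_2>0$ and $\delta y_k=y[u_k]-\bar y$,

$$\|\delta y_k\|_\infty\to0,\qquad J(u_k)-J(\bar u)\le\tau_k^2/k.$$

By (4.1), (5.1) and Lemma 3.1(i),

$$c\tau_k^2+c\int_Q|\pi\bar\varphi_uv_k|\le\frac{\tau_k^2}{k}+C\big(\|\delta y_k\|_2^2+\|\delta y_k(T)\|_2^2+\tau_k\|\delta y_k\|_2\big). \tag{5.2}$$

In particular, $\tau_k\to0$.

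The function $\delta y_k$ solves a linear equation with uniformly bounded potential and right-hand side

$$f_k=\varphi(\bar y,\bar u)-\varphi(\bar y,u_k)=-\bar\varphi_uv_k+O(v_k^2).$$

Since $\|f_k\|_2=O(\tau_k)$, (2.2) and (5.2) give $\int_Q|\pi\bar\varphi_uv_k|=O(\tau_k^2)$. For every $\sigma>0$, it follows that

$$\|f_k\|_1\le C(1+\sigma^{-1})\tau_k^2+C\,|\{|\pi|<\sigma\}|^{1/2}\tau_k.$$

As $\pi\ne0$ a.e., we obtain $\|f_k\|_1=o(\tau_k)$. Interpolation gives $\|f_k\|_{r_0}=o(\tau_k)$. By (2.2), the right-hand side of (5.2) is then $o(\tau_k^2)$, a contradiction. $\square$

### 5.2 Truncation of feasible controls and the main result

Removing the large values of a perturbation lowers the Lagrangian, but it violates the constraints by an amount of the same order. The next proposition shows that feasibility can be recovered while keeping part of the gain.

**Proposition 5.2.** *Assume that (RCQ) holds, that the adjoint state is unique, and that a multiplier satisfies (M1). For every $\varepsilon>0$ there are $\delta,c>0$ with the following property. For each $u\in\mathcal K$ with $\|u-\bar u\|_1\le\delta$, there is $\tilde u\in\mathcal K$ such that*

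$$\|\tilde u-\bar u\|_\infty\le2\varepsilon,\qquad J(\tilde u)+c\|u-\tilde u\|_1\le J(u). \tag{5.3}$$

*Proof.* Take $B$ from Lemma 4.2. All elements of $\Lambda$ have the same function $e_\lambda$. Hence, with $\omega=\omega(\varepsilon)$,

$$e_\lambda(w)\ge\omega-C\operatorname{dist}(\lambda,\Lambda)\qquad\text{for }\lambda\in B,\ w\in[a,b],\ |w-\bar u|\ge\varepsilon.$$

The function

$$\rho(\lambda)=\sup_{w\in\mathcal K_1}\big(-D_u\mathcal L(\bar u,\lambda)(w-\bar u)\big)$$

is continuous and nonnegative, and its zero set in $B$ is $\Lambda$. By compactness, there is $M>0$ such that

$$\omega-C\operatorname{dist}(\lambda,\Lambda)+M\rho(\lambda)\ge\omega/2\qquad\text{for all }\lambda\in B. \tag{5.4}$$

The constant $M$ is independent of $u$.

Let $E=\{|u-\bar u|>\varepsilon\}$ and $\mu=|E|\le\delta/\varepsilon$. If $\mu=0$, take $\tilde u=u$. Otherwise define

$$F(w,\lambda)=\frac1\mu\int_Ee_\lambda(u)-M\,D_u\mathcal L(\bar u,\lambda)(w-\bar u).$$

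This function is affine in each variable, and $\min_{\lambda\in B}\sup_{w\in\mathcal K_1}F\ge\omega/2$ by (5.4). The minimax theorem gives a single $w\in\mathcal K_1$ with $F(w,\lambda)\ge\omega/3$ for all $\lambda\in B$.

Let $u^0$ equal $\bar u$ on $E$ and $u$ elsewhere, and set

$$u^1=u^0+M\mu(w-u^0).$$

For small $\delta$ we have $u^1\in\mathcal K_1$. By Lemma 3.1(ii)–(iii), uniformly in $\lambda\in B$,

$$\mathcal L(u,\lambda)-\mathcal L(u^1,\lambda)=\mu\big(F(w,\lambda)+o(1)\big)\ge\omega\mu/4.$$

Since $u$ is feasible, $\mathcal L(u,\lambda)\le J(u)$. Thus $\max_B\mathcal L(u^1,\cdot)\le J(u)-\omega\mu/4$.

We also have $\|u^1-u\|_1\le C\mu$, and hence $\nu(u^1)\le C\mu$. Lemma 4.2 now gives $\tilde u\in\mathcal K$ with

$$J(\tilde u)\le J(u)-\omega\mu/4,\qquad\|\tilde u-u^0\|_\infty\le C\mu.$$

In particular, $\|\tilde u-u\|_1\le C\mu$ and $\|\tilde u-\bar u\|_\infty\le\varepsilon+C\mu$. This proves (5.3) for small $\delta$. $\square$

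**Theorem 5.3.** *Let $\bar u$ be a weak local solution of (P) satisfying (TQ), for instance one satisfying (RCQ). Assume one of the following:*

(a) *some $\lambda\in\Lambda$ satisfies (M2);*

(b) *some $\lambda\in\Lambda$ satisfies (M1), and $\{a<\bar u<b,\ \bar\varphi_u\ne0\}$ has positive measure.*

*Then $\bar u$ is a strong local solution. If it has weak growth $\gamma$, then for some $c>0$ it has strong growth*

$$r\mapsto\min\{\gamma(r/2),\,cr^2\}.$$

*Proof.* If the adjoint state is not unique, Lemma 4.1(i) excludes (b), and Theorem 5.1 gives the conclusion. We may therefore assume that it is unique. Then (RCQ) holds by Lemma 4.1(ii), and (M1) holds in both cases.

Choose $\varepsilon>0$ so that the weak growth inequality holds when $\|u-\bar u\|_\infty\le2\varepsilon$. Take $\delta$ from Proposition 5.2. Let $u\in\mathcal K$ satisfy $\|y[u]-\bar y\|_\infty\le\delta'$, and put $r=\|u-\bar u\|_2$.

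Suppose first that $\|u-\bar u\|_1>\delta$. The set where $|u-\bar u|\ge\delta/(2|Q|)$ has measure at least $\delta/(2\|b-a\|_\infty)$. By (M1), $\int_Qe_\lambda(u)\ge c_1$, where $c_1>0$ is independent of $u$ and $\delta'$. For small $\delta'$, (4.1) and Lemma 3.1(i) give

$$J(u)-J(\bar u)\ge c_1/2\ge cr^2,$$

because $r$ is bounded.

Suppose next that $\|u-\bar u\|_1\le\delta$, and take $\tilde u$ from (5.3). Since $\|u-\tilde u\|_2^2\le\|b-a\|_\infty\|u-\tilde u\|_1$,

$$J(u)-J(\bar u)\ge\gamma(\|\tilde u-\bar u\|_2)+c_2\|u-\tilde u\|_2^2$$

for some $c_2>0$. One of these two norms is at least $r/2$, which completes the proof. $\square$

### 5.3 Characterization of strong quadratic growth

The critical cone $\mathcal C$ consists of the $v\in L^2(Q)$ such that $v\ge0$ on $\{\bar u=a\}$, $v\le0$ on $\{\bar u=b\}$, $DJ(\bar u)v\le0$, and $DG(\bar u)v$ is tangent to $\mathcal K_2$ at $G(\bar u)$.

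**Theorem 5.4.** *Assume (RCQ). The following are equivalent:*

(i) *$\bar u$ has strong quadratic growth;*

(ii) *$\bar u$ has $L^1$ quadratic growth;*

(iii) *$\bar u$ has weak quadratic growth, and some $\lambda\in\Lambda$ satisfies (M2);*

(iv) *some $\lambda\in\Lambda$ satisfies (M2), and $\max_{\lambda\in\Lambda}Q_2[\lambda](v)>0$ for all $v\in\mathcal C\setminus\{0\}$.*

*Proof.* We have already noted that (i) implies (ii). Lemma 4.3 shows that (ii) implies (iii), and Theorem 5.3 shows that (iii) implies (i).

*First step: (iii) implies (iv).* This is a two-norm version of the necessary condition of [20]; see also [5]. Let $\mathcal R=\mathbb R_+(\mathcal K_1-\bar u)$. We first check that $\mathcal R\cap\mathcal C$ is dense in $\mathcal C$.

For $v\in\mathcal C$, the sets $E_k=\{|v|\le k,\ a\le\bar u+v/k\le b\}$ increase to $Q$ up to a null set. Put $\Gamma=(DJ(\bar u),DG(\bar u))$. The spaces $\{\Gamma(\theta v):\theta\in L^\infty(E_k)\}\subset\mathbb R^{n+1}$ are constant from some index $k_0$ on, and they then contain $\Gamma v$. We can therefore choose $\theta_k\to0$ in $L^\infty(E_{k_0})$ with $\Gamma(\theta_kv)=\Gamma(1_{Q\setminus E_k}v)$. For large $k$, the functions $(1_{E_k}+\theta_k)v$ belong to $\mathcal R\cap\mathcal C$, and they converge to $v$ in $L^2$.

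Now let $v\in\mathcal R\cap\mathcal C$ and $w\in\mathcal R$. For small $\tau>0$, the control $u_\tau=\bar u+\tau v+\tau^2w$ lies in $\mathcal K_1$, and $\nu(u_\tau)=O(\tau^2)$. Also, $D_u\mathcal L(\bar u,\lambda)v\le0$ for $\lambda\in B$. If $\alpha$ is the weak growth constant, Lemma 4.2 and (3.2) give

$$\max_{\lambda\in B}\Big[D_u\mathcal L(\bar u,\lambda)w+\tfrac12Q_2[\lambda](v)\Big]\ge\alpha\|v\|_2^2.$$

The infimum of $D_u\mathcal L(\bar u,\lambda)w$ over $w\in\mathcal R$ is $0$ for $\lambda\in\Lambda$ and $-\infty$ for $\lambda\in B\setminus\Lambda$. By the minimax theorem, $\max_\Lambda Q_2[\lambda](v)\ge2\alpha\|v\|_2^2$. Density extends this inequality to $\mathcal C$.

*Second step: (iv) implies (iii).* By Theorem 5.1, we may assume that the adjoint state is unique. Then $q=q_\lambda$, $e=e_\lambda$ and $\bar H_{uu}=H_{uu}(\bar y,\bar p_\lambda,\bar u)$ do not depend on $\lambda\in\Lambda$.

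Suppose that there are $\bar u+v_k\in\mathcal K$ with $\|v_k\|_\infty\to0$, $\tau_k=\|v_k\|_2>0$ and $J(\bar u+v_k)-J(\bar u)\le o(\tau_k^2)$. Along a subsequence, $v_k/\tau_k\rightharpoonup v$ in $L^2$. By (3.2), $v\in\mathcal C$. Since $qv\ge0$ and $\int_Qqv\le0$, we have $qv=0$ a.e.

The form $Q_2[\lambda](v)-\int_Q\bar H_{uu}v^2$ is sequentially weakly continuous. Thus (3.2) and (4.1) give, for every $\lambda\in\Lambda$,

$$\limsup_k\ \tau_k^{-2}\int_Qe(\bar u+v_k)\le\tfrac12\int_Q\bar H_{uu}v^2-\tfrac12Q_2[\lambda](v). \tag{5.5}$$

By (M2), $e\ge0$ everywhere and $\bar H_{uu}\ge2\alpha$ on $\{q=0\}$. Restricting the integral to this set and using weak lower semicontinuity, we see that the left-hand side of (5.5) is at least $\frac12\int_Q\bar H_{uu}v^2$. Hence $Q_2[\lambda](v)\le0$ for all $\lambda\in\Lambda$, and so $v=0$. The right-hand side of (5.5) is then zero, whereas (M2) bounds its left-hand side below by $\alpha$. This is a contradiction. $\square$

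**Remark 5.5.** The analogues of Theorems 5.1, 5.3(a) and 5.4 for ordinary differential equations are false. On $[0,2]$, take

$$\dot x_1=1_{[0,1]}u,\qquad \dot x_2=1_{[1,2]}u,\qquad x(0)=0,$$

with $|u|\le1$ on $[0,1]$ and $0\le u\le1$ on $[1,2]$. Minimize

$$\int_0^1\tfrac12u^2+\int_1^2\big(2u-\tfrac74u^2\big)-x_1(2)^2\qquad\text{subject to}\qquad x_1(2)^2-x_2(2)\le0.$$

At $\bar u=0$, Robinson's condition holds and $\Lambda=[0,2]$, with distinct adjoint states. The multiplier $0$ satisfies (M2) with $\alpha=1/4$.

Since $2u-\frac74u^2\ge u+u^2$ on $[0,\frac14]$, every feasible control with $\|u\|_\infty\le\frac14$ costs at least $\frac12\|u\|_2^2$. However, the control equal to $\tau$ on $[0,1]$, to $1$ on $[1,1+\tau^2]$ and to $0$ afterwards is feasible and costs $-\tau^2/4$.

## 6 The case of a quadratic Hamiltonian

As in [18, Section 6], let $(P_1)$ denote problem (P) with

$$\ell=\tfrac12u^2+\ell_0(t,x,y),\qquad\varphi=\varphi_0(y)-u.$$

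Every multiplier now satisfies (M2), because $e_\lambda(\bar u+v)=q_\lambda v+\frac12v^2$.

**Corollary 6.1.** *For $(P_1)$, suppose that one of the following holds at $\bar u$:*

(i) *condition (RCQ);*

(ii) *$\Lambda\ne\emptyset$ and (TQ);*

(iii) *$\Lambda\ne\emptyset$, $\bar y(T)\not\equiv0$, and $\Phi^1,\dots,\Phi^n$ are real analytic functions of $y$ alone such that $1,\Phi^1,\dots,\Phi^n$ are linearly independent.*

*Then $\bar u$ is a weak local solution if and only if it is an $L^1$ local solution, if and only if it is a strong local solution. The same equivalence holds for growth of the form $\alpha r^\theta$, for each $\theta\ge2$, with possibly different constants $\alpha>0$.*

*Proof.* Under (RCQ), a weak local solution has a multiplier [18, Section 4], so (i) reduces to (ii). In case (iii), $\bar y(T)$ is continuous and vanishes on $\partial\Omega$, so its range is a nontrivial interval. If $\sum_i\lambda_i\Phi^i_y$ vanishes on this interval, analyticity and independence give $\lambda=0$. Thus (TQ) holds, and Theorem 5.3 applies in all three cases. $\square$

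We end by showing that qualification cannot be dropped, and that the failure need not be confined to exceptional constraint levels.

**Theorem 6.2.** *For any $d$, $\Omega$ and $T$, there are $\varkappa>0$ and $\Psi\in C^\infty(\mathbb R^d\times\mathbb R)$ with the following property. Let $y$ solve $\partial_ty-\Delta y=u$ with zero initial and boundary data. For every $c\in\,]-1,0]$, the problem*

$$\inf\ \tfrac12\|u\|_2^2-\varkappa\|y(T)\|_2^2\qquad\text{subject to}\qquad|u|\le1,\quad\int_\Omega\Psi(x,y(T,x))\,dx\le c$$

*has a weak local solution with quadratic growth that is not an $L^1$ local solution. For $c=0$, this solution is $\bar u=0$, and it has the Lagrange multiplier $0$.*

*Proof.* *First step: a family of controls.* Let $\psi\in C_c^\infty(\mathbb R^d)$ be radial and nonincreasing in $|x|$, equal to $1$ for $|x|\le\frac12$, and positive exactly for $|x|<1$. Fix $\kappa\in\,]0,\frac16]$ with

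$$6\kappa\|\Delta^2\psi\|_1\le\|\Delta\psi\|_2^2.$$

Put $w_j=w_0j^{-2}$ for $j\ge1$. For small $w_0<1$, choose disjoint balls $B(x_j,3w_j)$ inside a closed ball $B_*\subset\Omega$. Write $B_j=B(x_j,w_j)$. For $\epsilon\in\,]0,1[$, to be fixed below, define

$$\psi_j=\psi\Big(\frac{\cdot-x_j}{w_j}\Big),\qquad h_j=\epsilon w_j^2,\qquad f_j=h_j\psi_j,\qquad f=\sum_jf_j.$$

For $\beta\in\{0,1\}^{\mathbb N}$, let $\eta_\beta=\sum_j\beta_jf_j$. Then $\eta_\beta\in W^{2,\infty}(\Omega)$ has compact support, and its norm in this space is at most $C\epsilon$.

Let $Su=y(T)$, and let $A=-\Delta$ with Dirichlet conditions. We have $(S^*m)(t)=e^{-(T-t)A}m$, and

$$(SS^*)^{-1}=2A+2A(e^{2TA}-1)^{-1}.$$

The second summand is bounded from $L^2$ to $L^\infty$. For compactly supported $\eta\in W^{2,\infty}(\Omega)$, the control $U\eta=S^*(SS^*)^{-1}\eta$ therefore satisfies

$$SU\eta=\eta,\qquad U\eta\perp\ker S,\qquad\|U\eta\|_\infty\le C\|\eta\|_{W^{2,\infty}}.$$

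Fix $\epsilon$ so that $u_\beta:=U\eta_\beta$ satisfies $|u_\beta|\le\frac12$ for all $\beta$. Note also that

$$\|Uf_j\|_2^2=\int_\Omega f_j\,(SS^*)^{-1}f_j\le C\|f_j\|_1\le Cj^{-6}. \tag{6.1}$$

*Second step: uniformly small perturbations cannot change a digit.* We claim that there is $\varepsilon_0>0$, independent of $j$ and $\beta$, with the following property. If $\|u-u_\beta\|_\infty\le\varepsilon_0$ and $\eta=Su$, then

$$\min\{|\eta|,|\eta-f_j|\}\le\kappa h_j\ \text{ on }B_j\quad\Longrightarrow\quad|\eta-\beta_jf_j|\le3\kappa h_j\ \text{ on }B_j. \tag{6.2}$$

On the ball $\{f_j>2\kappa h_j\}$, the conditions $|\eta|\le\kappa h_j$ and $|\eta-f_j|\le\kappa h_j$ exclude each other. By continuity, one of them holds throughout that ball. Hence $|\eta-\beta'f_j|\le3\kappa h_j$ on $B_j$ for some $\beta'\in\{0,1\}$. If $\beta'\ne\beta_j$, the choice of $\kappa$ gives

$$\Big|\int_\Omega(\eta-\eta_\beta)\Delta^2\psi_j\Big|\ge\frac\epsilon2\|\Delta\psi\|_2^2\,w_j^{d-2}. \tag{6.3}$$

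On the other hand,

$$\|e^{-tA}\Delta^2\psi_j\|_1\le C\min\{w_j^{d-4},\,t^{-2}w_j^d\},\qquad0<t\le T.$$

The first bound follows from contractivity in $L^1$. The second holds for the heat flow in $\mathbb R^d$. That flow is $O(w_j^d)$ on $\Sigma$, because $B_j\subset B_*$, so by the maximum principle it differs from the Dirichlet flow by $O(w_j^d)$.

Integrating in time, we bound the left-hand side of (6.3) by $Cw_j^{d-2}\|u-u_\beta\|_\infty$. For small $\varepsilon_0$ this is a contradiction, which proves (6.2).

*Third step: the constraint.* By parabolic regularity, the functions $Su$ and $Su-f_j$, for $|u|\le1$ and $j\ge1$, have a common Lipschitz constant $L\ge1$ on $B_*$. Put $r_j=\kappa h_j/(2L)\le w_j/2$.

Let $\sigma\in C^\infty(\mathbb R;[0,1])$ vanish on $]-\infty,\frac12]$ and equal $1$ on $[1,\infty[$. Let $\zeta_j=\psi((\cdot-x_j)/(3w_j))$, and let $\chi_j$ be the multiple of $\psi(2(\cdot-x_j)/w_j)$ with integral one. Define

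$$g_j(x,y)=\frac{\zeta_j(x)}{|B(0,r_j)|}\,\sigma\Big(\frac{2|y|}{\kappa h_j}\Big)\sigma\Big(\frac{2|y-f_j(x)|}{\kappa h_j}\Big)-\chi_j(x)\,\sigma\Big(\frac y{h_j}\Big).$$

By Whitney's theorem, there is a smooth $W\ge0$ on $\mathbb R^{d+1}$ whose zero set is the closed set $\{y=0\}\cup\{y=f(x)\}$. Set

$$\Psi=e^{-1/W^2}+\sum_j2^{-j}g_j,$$

where the first term is extended by zero. Each $C^m$ norm of $g_j$ grows at most polynomially in $j$, so $\Psi$ is smooth. Moreover, $\int_\Omega g_j(x,\eta_\beta)=-\beta_j$.

*Fourth step: weak optimality.* Write $-c=\sum_j\beta_j2^{-j}$ with infinitely many zero digits. Then $u_\beta$ is feasible. Let $u$ be feasible with $\|u-u_\beta\|_\infty\le\varepsilon_0$, and put $\eta=Su$. We claim that

$$\int_\Omega g_j(x,\eta)\ge-\beta_j\qquad\text{for all }j.$$

This is immediate if $\beta_j=1$. Suppose that $\beta_j=0$. If the hypothesis of (6.2) holds, then $\eta\le h_j/2$ on $B_j$, and the negative term of $g_j$ vanishes. If it fails, both $|\eta|$ and $|\eta-f_j|$ are at least $\kappa h_j/2$ on a ball of radius $r_j$ on which $\zeta_j=1$. The positive term then has integral at least one. This proves the claim.

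Feasibility now forces $W(x,\eta(x))=0$ in $\Omega$. By continuity, $\eta=\eta_{\beta'}$ for some sequence $\beta'$, and (6.2) gives $\beta'=\beta$. Hence $u-u_\beta\in\ker S$, and

$$J(u)-J(u_\beta)=\tfrac12\|u-u_\beta\|_2^2,$$

whatever the value of $\varkappa$.

*Fifth step: failure of $L^1$ optimality.* Choose a nonzero $z_0\in C_c^\infty(\Omega\setminus B_*)$ and put $v_0=Uz_0$. Define $\varkappa$ by

$$\tfrac12\|v_0\|_2^2-\varkappa\|z_0\|_2^2=-1.$$

Changing the sign of $z_0$ if necessary, we may assume that $DJ(u_\beta)v_0\le0$. For the infinitely many indices $j$ with $\beta_j=0$, set

$$u_j=u_\beta+Uf_j+v_0/j.$$

Then $u_j\to u_\beta$ in $L^2$, and $|u_j|\le1$ for large $j$. The final state is $\eta_\beta+f_j+z_0/j$, on whose graph $W\le C/j$. Since $z_0$ vanishes on $B_*$,

$$\int_\Omega\Psi(x,Su_j)\le c-2^{-j}+|\Omega|e^{-j^2/C^2}\le c$$

for large $j$. Finally, (6.1) gives

$$J(u_j)\le J(u_\beta)-j^{-2}+O(j^{-3})<J(u_\beta).$$

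Thus $u_\beta$ is not an $L^1$ local solution. For $c=0$ we have $u_\beta=0$ and $DJ(0)=0$, so $0$ is a multiplier. $\square$
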